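# Optimal Error Exponents for Outlier Hypothesis Testing with Mutually Dependent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier hypothesis testing asks which of $M$ observed sequences follow an anomalous distribution instead of the nominal one. Each sequence is i.i.d., and existing analyses also take the sequences to be independent of one another. We remove the second assumption. For real-valued samples, with both distributions, the number of outliers and the dependence all unknown, we determine the optimal tradeoff between the false reject exponent and the misclassification and false alarm exponent. Regard the two distributions as a binary-input channel $W$. Under arbitrary dependence, the tradeoff is Haroutunian's exponent of $W$. Under dependence among simultaneous samples, it is the sphere-packing exponent of the least informative symmetric channel that can be degraded to $W$. The two curves coincide if and only if $W$ is symmetric. Neither depends on $M$ or on the number of outliers, and knowing that number does not help. Both are attained by distribution-free tests that make $O(M^2)$ pairwise comparisons. We also give a two-phase test that is optimal among all sequential tests.

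## I. Introduction

In outlier hypothesis testing (OHT), $M$ sequences are observed. A majority are i.i.d. with a nominal probability density function (pdf) $f_{\rm N}$. The others, possibly none, are i.i.d. with an anomalous pdf $f_{\rm A}$. Neither pdf is known. A test can name a wrong set of outliers (misclassification), overlook the outliers (false reject), or report outliers when there are none (false alarm).

For finite alphabets, Li, Nitinawarat and Veeravalli [1] proposed universal tests. Zhou, Wei and Hero [2] found the optimal tradeoff among the three errors under the generalized Neyman–Pearson criterion of Hoeffding [3] and Gutman [4]. Diao and Zhou [5] found optimal exponents for sequential tests. For continuous sequences, Zou *et al.* [6] introduced tests based on the maximum mean discrepancy (MMD). Zhu and Zhou [7] gave fixed-length, sequential and two-phase MMD tests for an unknown number of outliers, with lower bounds on their exponents. They later reduced the complexity of the fixed-length test [8].

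The hypotheses in [7] prescribe the law of each sequence separately. The proofs, like those of the other OHT works above, also use that the sequences are mutually independent. This is doubtful when they come from neighboring sensors or from links of one network.

One feature of [7] suggests that the assumption can be dropped. Scoring functions for discrete sequences add up one divergence per sequence, whereas the scoring function of [7] takes a maximum. A sum is the cost of simultaneous large deviations of independent sequences. A maximum is the cost when a single cause can drive all the deviations. We therefore ask: *which exponents are achievable when only the law of each sequence is specified, and which scoring function achieves them?* To our knowledge, this question has not been studied.

### A. Main contributions

We answer the question, with matching achievability and converse results, for arbitrary and for synchronous dependence. Let $W$ be the binary-input channel with output pdfs $f_{\rm N}$ and $f_{\rm A}$. Require misclassification and false alarm exponents of at least $\lambda$ for all distributions.

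- Under arbitrary dependence, the optimal false reject exponent is the Haroutunian exponent [9] of $W$ at rate $\lambda$. The optimal score of two sequences is the Shannon capacity of their two histograms.
- Under synchronous dependence, it is the sphere-packing exponent [10] at rate $\lambda$ of an explicit symmetrization of $W$.
- In both models, a two-phase test removes the tradeoff between the exponents, and no sequential test does better.

We also determine exactly when the two models have the same exponents. Even under arbitrary dependence, our fixed-length exponents are at least four times those guaranteed in [7] for independent sequences.

### B. Other Related Works

Our synchronous score uses the payoffs $1+g(x)-g(y)$ of Shekhar and Ramdas [11]. Ramdas [12] used refining partitions to build log-optimal two-sample tests. He also found the best growth rate, at most $\log 2$, against an exchangeable null when the alternative is a product law. Hang *et al.* [13] studied tests that are valid for every hidden pairing, against local alternatives. Here the dependence is adversarial under every hypothesis, and we obtain the whole large-deviation tradeoff.

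Our symmetrized channel is a supremum in the Blackwell order [14], and the same operation appears in differential privacy [16]. De Oliveira, Ishii and Lin [15] studied two-state decision problems with known marginal experiments. They showed that this supremum is the least favorable correlation, and that each local comparison should be assigned to the best single source. Lemma 2 follows their principle. The additional difficulty is that our null distribution is unknown, and we handle it by showing that the optimal strategy can be taken of the form $g(x)-g(y)$.

Channel coding exponents were related to other composite testing problems in [17]. Clustering by pairwise comparisons was used for OHT in [18], [8]. Our two-phase design follows [19], with a second phase of quadratic length as in [20].

### C. Organization of the Rest of the Paper

Section II defines the models and the exponent functions. Section III treats fixed-length tests, and Section IV treats two-phase and sequential tests. Section V gives examples, and Section VI concludes. The proofs are in the appendix.

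## II. Problem Formulation

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. We identify a pdf with its law, and $D$ denotes relative entropy. For laws $R_0,R_1$ and $w\in[0,1]$, let $R_w=(1-w)R_0+wR_1$ and
$$I_w(R_0,R_1)=(1-w)D(R_0\|R_w)+wD(R_1\|R_w).$$
By the redundancy–capacity theorem [21],
$$\mathrm{Cap}(R_0,R_1):=\max_w I_w(R_0,R_1)=\min_V\max_{i\in\{0,1\}}D(R_i\|V),\tag{1}$$
and the minimum is attained at a mixture $R_w$.

### A. Two Models of Dependence

Let $M\ge3$ and $\mathcal C=\{\mathcal B\subset[M]:1\le|\mathcal B|<M/2\}$. The $j$-th sequence $Y_{j,1},Y_{j,2},\dots$ is i.i.d. with pdf $f_j$ on $\mathbb R$. The hypotheses are:

- $\mathrm H_{\mathcal B}$, $\mathcal B\in\mathcal C$: $f_j=f_{\rm A}$ for $j\in\mathcal B$, and $f_j=f_{\rm N}$ otherwise.
- $\mathrm H_{\rm r}$: $f_j=f_{\rm N}$ for all $j$.

Call $(Y_{1,t},\dots,Y_{M,t})$ the $t$-th *column*, and let $\mathcal F_n$ be generated by the first $n$ columns. A *coupling* is a joint law of all samples under which each sequence has its prescribed law. We consider two classes of couplings, indexed by $\star\in\{\mathrm a,\mathrm s\}$.

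- **Arbitrary dependence** ($\star=\mathrm a$): every coupling is allowed. For example, one sequence may be a delayed copy of another.
- **Synchronous dependence** ($\star=\mathrm s$): for all $j$ and $t$, the conditional law of $Y_{j,t}$ given $\mathcal F_{t-1}$ is $f_j$. This includes i.i.d. columns with any copula, and copulas chosen according to the past.

A test consists of a stopping time $\tau$ and an $\mathcal F_\tau$-measurable decision $\phi$. Its misclassification, false reject and false alarm probabilities are
$$\beta_{\mathcal B}=\sup\mathbb P_{\mathcal B}\{\phi\notin\{\mathrm H_{\mathcal B},\mathrm H_{\rm r}\}\},\qquad \zeta_{\mathcal B}=\sup\mathbb P_{\mathcal B}\{\phi=\mathrm H_{\rm r}\},\qquad \mathrm P_{\rm FA}=\sup\mathbb P_{\rm r}\{\phi\ne\mathrm H_{\rm r}\}.$$
Each supremum is over the couplings of class $\star$ for the indicated hypothesis.

A sequence of tests indexed by $n$ is *$\lambda$-reliable* if $\mathrm P_{\rm FA}$ and every $\beta_{\mathcal B}$ are at most $e^{-n\lambda+o(n)}$ for each pair of distinct pdfs. We seek the best false reject exponent among such tests. It is evaluated at any pair whose total variation distance $\Delta=\frac12\int|f_{\rm A}-f_{\rm N}|$ satisfies $0<\Delta<1$.

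### B. Exponent Functions

The Haroutunian exponent and the capacity of $W=(f_{\rm N},f_{\rm A})$ are
$$E_{\rm a}(\lambda)=\inf_{\mathrm{Cap}(R_0,R_1)\le\lambda}\max\{D(R_0\|f_{\rm N}),D(R_1\|f_{\rm A})\},\qquad C_{\rm a}=\mathrm{Cap}(f_{\rm N},f_{\rm A}).\tag{2}$$
In particular, $E_{\rm a}(0)$ is the Chernoff information in its variational form.

To symmetrize $W$, let $\bar f=(f_{\rm N}+f_{\rm A})/2$ and $\ell=(f_{\rm A}-f_{\rm N})/(f_{\rm A}+f_{\rm N})$, with $0/0=0$. Thus $f_{\rm A}=(1+\ell)\bar f$ and $f_{\rm N}=(1-\ell)\bar f$. Let $L=\ell(X)$ with $X\sim\bar f$, so that $\mathsf EL=0$. We call $W$ *symmetric* if $L$ and $-L$ have the same law.

For $z\ge0$, define
$$u_\pm(z)=\mathsf E(\pm L-z)_+,\qquad u(z)=\max\{u_+(z),u_-(z)\}.$$
Let $Z$ be the symmetric random variable on $[-1,1]$, with law $\nu$, such that
$$\mathsf E(Z-z)_+=u(z),\qquad z\ge0.\tag{3}$$
It is given by $\Pr\{Z>z\}=-u'(z+)$. This is well defined because $u$ is convex, nonincreasing and zero on $[1,\infty)$, and because $u_+(0)=u_-(0)=\Delta/2$ gives
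$$-u'(0+)=\min\{\Pr\{L>0\},\Pr\{L<0\}\}\le\tfrac12.$$

The *symmetrized channel* has output laws $W_\pm(dz)=(1\pm z)\nu(dz)$. Since $Z$ is the smallest symmetric variable that dominates $L$ in convex order, this is the least informative symmetric channel that can be degraded to $W$.

For $\rho\ge0$ and $\alpha=1/(1+\rho)$, put
$$\mu_\rho(z)=\frac{(1+z)^\alpha+(1-z)^\alpha}{2},\qquad E_0(\rho)=-\log\mathsf E\big[\mu_\rho(Z)^{1+\rho}\big].$$
The sphere-packing exponent and the capacity of the symmetrized channel are
$$E_{\rm s}(\lambda)=\sup_{\rho\ge0}\{E_0(\rho)-\rho\lambda\},\qquad C_{\rm s}=\mathsf E[(1+Z)\log(1+Z)].\tag{4}$$
Power means decrease to the geometric mean as $\alpha\downarrow0$, so $E_{\rm s}(0)=-\log\mathsf E\sqrt{1-Z^2}$. This is finite because $\mathsf E|Z|=\Delta<1$.

## III. Results for Fixed-Length Tests

### A. Test Design and Asymptotic Intuition

Fix nested finite partitions $\mathcal A_n$ of $\mathbb R$ that together generate the Borel sets, with $k_n\le\sqrt n$ cells. Dyadic partitions of $(0,1)$, pulled back by a homeomorphism, will do. Let $T_x$ be the histogram of $x^n$ on $\mathcal A_n$. Let $\mathcal G_n$ be the set of functions $g:\mathbb R\to[0,1]$ that are constant on the cells.

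The scoring functions for the two models are
$$S_{\rm a}(x^n,y^n)=\mathrm{Cap}(T_x,T_y),\qquad S_{\rm s}(x^n,y^n)=\max_{g\in\mathcal G_n}\frac1n\sum_{t=1}^n\log\big(1+g(x_t)-g(y_t)\big).$$
Both are symmetric in their arguments and are computed by concave maximization. Put
$$\eta_n=\frac{k_n\log(n+1)+\log(4M^2)}{n},$$
which tends to zero. Let $\mathsf G_n(\lambda)$ be the graph on $[M]$ that joins $i$ and $j$ when $S_\star(Y_i^n,Y_j^n)>\lambda+\eta_n$.

The test takes $\tau=n$. If $\mathsf G_n(\lambda)$ is disconnected, it decides $\mathrm H_{\rm r}$. Otherwise it two-colors a spanning tree and declares the smaller color class to be the outliers. If the classes have equal size, it outputs a fixed member of $\mathcal C$.

The scores have the following meaning. An arbitrary coupling can make rare events of different sequences coincide. A common distribution $V$ therefore explains two histograms at the cost of the larger of their divergences from $V$, and minimizing over $V$ gives the capacity (1). Under a synchronous coupling, each factor $1+g(Y_{i,t})-g(Y_{j,t})$ has conditional mean one when $f_i=f_j$, whatever the copula. In both models, for small $\lambda$ and large $n$, the graph is with high probability the complete bipartite graph between the outliers and the nominal sequences.

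### B. Theoretical Results and Discussions

**Theorem 1.** Let $\star\in\{\mathrm a,\mathrm s\}$, $\lambda>0$ and $\mathcal B\in\mathcal C$.

1. For all $n\ge2$ and all pdfs, the test satisfies $\beta_{\mathcal B}\le e^{-n\lambda}$ and $\mathrm P_{\rm FA}\le e^{-n\lambda}$.
2. Its false reject probability satisfies
$$\liminf_{n\to\infty}-\frac1n\log\zeta_{\mathcal B}\ge E_\star(\lambda).$$
3. Every $\lambda$-reliable sequence of tests with $\tau=n$ satisfies
$$\limsup_{n\to\infty}-\frac1n\log\zeta_{\mathcal B}\le E_\star(\lambda).$$
This remains true if the false alarm constraint is dropped and the misclassification constraint is imposed for only two members of $\mathcal C$.

The proof is in Appendices A and B.

The optimal exponent involves neither $M$ nor $|\mathcal B|$, whereas the exponents for independent sequences in [2] and [7] involve both. The last sentence of the theorem covers tests that are told the number of outliers and use $\mathrm H_{\rm r}$ as an erasure. Thus the penalty for not knowing this number, discussed in [7], disappears under unknown dependence. An exhaustive search over $\mathcal C$ is also unnecessary.

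The least favorable synchronous coupling has i.i.d. columns and a single hidden factor $z$. The outliers are driven by $z$ and the nominal sequences by $-z$, and the null hypothesis corresponds to a symmetric law of $z$. For arbitrary dependence, couplings that are i.i.d. over long blocks already suffice for the converse.

The next theorem compares the two models with each other and with the MMD bounds.

**Theorem 2.** Let $\lambda>0$.

1. We have $E_{\rm a}(\lambda)\le E_{\rm s}(\lambda)$ and $0<C_{\rm a}\le C_{\rm s}\le\Delta\log2$. Moreover, $E_\star(\lambda)>0$ if and only if $\lambda<C_\star$. If $\lambda>C_\star$, every $\lambda$-reliable sequence of fixed-length tests has $\zeta_{\mathcal B}\to1$.
2. If $W$ is symmetric, then $E_{\rm a}(\lambda)=E_{\rm s}(\lambda)$. Otherwise $C_{\rm a}<C_{\rm s}$.
3. For every positive semidefinite kernel with values in $[0,K_0]$,
$$\sqrt\lambda+\sqrt{E_{\rm a}(\lambda)}\ \ge\ \frac{\Delta}{\sqrt2}\ \ge\ \frac{\mathrm{MMD}(f_{\rm N},f_{\rm A})}{2\sqrt{K_0}}.$$

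The proof is in Appendix C.

To compare with earlier bounds, let $\lambda$ and $E$ be positive false alarm and false reject exponents guaranteed by [7, Theorems 1 and 4] or by [8, Theorem 2]. The formulas there, together with $\mathrm{MMD}^2\le2K_0$, give
$$\sqrt\lambda+\sqrt E\le\frac{\mathrm{MMD}^2}{\sqrt{32}\,K_0}\le\frac{\mathrm{MMD}}{4\sqrt{K_0}}.$$
By part 3, our test achieves the pair $(4\lambda,4E)$, and it does so for every coupling.

## IV. Results for Two-Phase and Sequential Tests

### A. Test Design and Asymptotic Intuition

Fix $\lambda>0$ and observe $n\ge2$ columns. The two-phase test applies the first of the following rules that is applicable.

1. If $\mathsf G_n(\lambda)$ is connected, stop and decide as in Section III.
2. If $\mathsf G_n(n^{-1/2})$ is disconnected, stop and decide $\mathrm H_{\rm r}$.
3. Continue to $\tau=n^2$ and apply the fixed-length test with the graph $\mathsf G_{n^2}(\lambda/n)$.

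The test reports outliers early only on strong evidence, and accepts $\mathrm H_{\rm r}$ early only when there is almost none. When $\lambda<C_\star$, the remaining case is so rare that the second phase costs nothing on average.

### B. Theoretical Results and Discussions

Expected stopping times below are suprema over the couplings of class $\star$.

**Theorem 3.** Let $\star\in\{\mathrm a,\mathrm s\}$, $\lambda>0$ and $\mathcal B\in\mathcal C$.

1. The two-phase test satisfies $\beta_{\mathcal B},\mathrm P_{\rm FA}\le2e^{-n\lambda}$ and $\liminf_n-\frac1n\log\zeta_{\mathcal B}\ge E_\star(0)$. Its expected stopping time is $n+o(1)$ under $\mathrm H_{\rm r}$, and also under $\mathrm H_{\mathcal B}$ if $\lambda<C_\star$.
2. Consider any $\lambda$-reliable sequence of sequential tests whose expected stopping time under $\mathrm H_{\rm r}$ is at most $n+o(n)$ for each nominal pdf. Then $\limsup_n-\frac1n\log\zeta_{\mathcal B}\le E_\star(0)$. If also $\zeta_{\mathcal B}\to0$ and the expected stopping time under $\mathrm H_{\mathcal B}$ is at most $n+o(n)$, then $\lambda\le C_\star$.

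The proof is in Appendix D. Sequential sampling thus replaces the curve $E_\star(\lambda)$ by the rectangle with corner $(C_\star,E_\star(0))$, and two phases suffice to approach this corner.

## V. Numerical Examples

The following values are evaluated from closed forms.

First take the pair simulated in [7], $f_{\rm N}=\mathcal N(0,1)$ and $f_{\rm A}=\mathcal N(1.5,1)$. The channel is symmetric, so the two models have the same curve, which starts at $E_\star(0)=1.5^2/8\approx0.281$. With the unit-bandwidth Gaussian kernel, $\mathrm{MMD}^2=\frac{2}{\sqrt3}(1-e^{-3/8})\approx0.361$. For $M=10$, the largest false reject exponent guaranteed by [7, Theorem 1] is then about $0.0036$.

Next let $f_{\rm N}$ be uniform on $[0,1]$ and $f_{\rm A}$ uniform on $[0,2]$. Then $W$ is equivalent to a Z-channel with crossover probability $1/2$, so $C_{\rm a}=\log\frac54\approx0.223$. On $[0,1]$ we have $u_+(z)=(1-z)/4$ and $u_-(z)=(1-3z)_+/4$. The symmetrized channel is therefore the erasure channel with erasure probability $1/2$, and $C_{\rm s}=\frac12\log2\approx0.347$.

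At $\lambda=0.3$, the optimal false reject probability for this second pair decays exponentially under synchronous dependence. Under arbitrary dependence it tends to one.

## VI. Conclusion

We determined the optimal exponents of fixed-length, two-phase and sequential OHT for continuous sequences whose mutual dependence is unknown. They are channel coding exponents of the nominal and anomalous distributions, and pairwise comparisons attain them.

Our optimality statements concern the least favorable coupling. For a particular coupling, such as the independent one, tests that pool many sequences can do better. Two questions remain open. One is the exact exponent when the dependence has a prescribed maximal lag. The other is whether a test of polynomial complexity can be optimal for every i.i.d. column law simultaneously.

## Appendix

### A. Proof of Theorem 1: Achievability

Write $R^{(n)}$ for the law induced by $R$ on $\mathcal A_n$, and $T_j$ for the histogram of $Y_j^n$. Each sequence is i.i.d., so the method of types gives, under every coupling,
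$$\mathbb P\{D(T_j\|f_j^{(n)})\ge x\}\le(n+1)^{k_n}e^{-nx}.\tag{5}$$
Call an edge $\{i,j\}$ *false* if $f_i=f_j$.

**Lemma 1.** For $n\ge2$, $\lambda\ge0$ and any coupling of class $\star$, the graph $\mathsf G_n(\lambda)$ has a false edge with probability at most $e^{-n\lambda}$.

*Proof.* Let $f_i=f_j$. For $\star=\mathrm a$, taking $V=f_i^{(n)}$ in (1) gives
$$S_{\rm a}(Y_i^n,Y_j^n)\le\max_{l\in\{i,j\}}D(T_l\|f_l^{(n)}).$$
Apply (5) and a union bound over the $M$ sequences.

For $\star=\mathrm s$, the product $\prod_t(1+g(Y_{i,t})-g(Y_{j,t}))$ is nonnegative with mean one for each fixed $g\in\mathcal G_n$. The rounded function $\tilde g=\lfloor(n-1)g\rfloor/n$ satisfies
$$1+\tilde g(x)-\tilde g(y)\ge(1-1/n)\big(1+g(x)-g(y)\big).$$
There are at most $n^{k_n}$ rounded functions, and $(1-1/n)^n\ge1/4$. Hence $\mathsf E\,e^{nS_{\rm s}}\le4n^{k_n}$. Apply Markov's inequality and a union bound over pairs. ∎

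The next lemma is the main step for synchronous dependence. It gives one function that works for all couplings.

**Lemma 2.** For $\rho>0$ and $\varepsilon>0$, there is a Borel function $g:\mathbb R\to[0,1]$ with $\sup g<1$ such that
$$\mathsf E\big(1+g(X)-g(Y)\big)^{-\rho}\le e^{-E_0(\rho)}+\varepsilon$$
for every joint law with $X\sim f_{\rm A}$ and $Y\sim f_{\rm N}$.

*Proof.* Let $c(x)=(1+x)^{-\rho}$ and
$$\theta(z)=\frac{(1+z)^\alpha-(1-z)^\alpha}{(1+z)^\alpha+(1-z)^\alpha}.$$
The map $\theta$ is a smooth increasing bijection of $[0,1)$. It satisfies $1\pm\theta(z)=(1\pm z)^\alpha/\mu_\rho(z)$, and hence $\big(\frac{1+\theta}{1-\theta}\big)^{1+\rho}=\frac{1+z}{1-z}$. We may therefore define
$$\kappa(z):=\frac{-c'(\theta(z))\,\theta'(z)}{1-z}=\frac{-c'(-\theta(z))\,\theta'(z)}{1+z}>0.$$

*Step 1: a pointwise inequality.* For $r<1$ and any measurable $\psi:[0,r]\to\{-1,0,1\}$, we claim that
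$$c\Big(\int_0^r\psi\,\theta'\,dz\Big)\le1-\int_0^r\big(\psi(z)-z|\psi(z)|\big)\kappa(z)\,dz,\tag{6}$$
with equality when $\psi=\pm\mathbb 1_{[0,d]}$.

Let $A_\pm=\theta(\{\psi=\pm1\})$, and let $a_\pm$ be the Lebesgue measure of $A_\pm$. After the substitution $s=\theta(z)$, the right side of (6) equals
$$1+\int_{A_+}c'(s)\,ds+\int_{A_-}\big(-c'(-s)\big)\,ds.$$
Both integrands increase in $s$, so this expression is smallest when $A_\pm=[0,a_\pm]$. Its value is then $c(a_+)+c(-a_-)-c(0)$. By convexity this is at least $c(a_+-a_-)$, which is the left side of (6). Both inequalities are equalities for $\psi=\pm\mathbb 1_{[0,d]}$.

*Step 2: a formula for $E_0$.* For $0\le d<1$, average the two equality cases with weights $(1\pm d)/2$. This gives
$$\mu_\rho(d)^{1+\rho}=\frac{1+d}2c(\theta(d))+\frac{1-d}2c(-\theta(d))=1-\int_0^1(d-z)_+\kappa(z)\,dz.$$
The outer identity extends to $d=1$ by monotone convergence. Substituting $d=|Z|$ and using (3), we get
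$$e^{-E_0(\rho)}=1-2\int_0^1u(z)\kappa(z)\,dz.\tag{7}$$

*Step 3: the function $g$.* At each level $z$, use the more informative tail of $\ell$. That is, set
$$h_z(x)=\begin{cases}\mathbb 1\{\ell(x)>z\},&u_+(z)\ge u_-(z),\\ \mathbb 1\{\ell(x)\ge-z\},&u_+(z)<u_-(z),\end{cases}\qquad g(x)=\int_0^rh_z(x)\theta'(z)\,dz.$$
Then $0\le g\le\theta(r)<1$. Put $\psi(z)=h_z(X)-h_z(Y)$.

In the first case, $|\psi|\le h_z(X)+h_z(Y)$ gives
$$\mathsf E[\psi-z|\psi|]\ge\int_{\{\ell>z\}}\big((1-z)f_{\rm A}-(1+z)f_{\rm N}\big)=2u_+(z).$$
In the second case, $|\psi|\le(1-h_z(X))+(1-h_z(Y))$ gives
$$\mathsf E[\psi-z|\psi|]\ge\int_{\{\ell<-z\}}\big((1-z)f_{\rm N}-(1+z)f_{\rm A}\big)=2u_-(z).$$
In either case the lower bound equals $2u(z)$ and depends only on the marginals. Taking expectations in (6),
$$\mathsf E\,c\big(g(X)-g(Y)\big)\le1-2\int_0^ru(z)\kappa(z)\,dz.$$
By (7), it suffices to take $r$ close to one. ∎

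**Lemma 3.** Let $\lambda_n\ge0$ and $\lambda_n\to\lambda\ge0$. For $i\in\mathcal B$ and $j\notin\mathcal B$,
$$\liminf_{n\to\infty}-\frac1n\log\sup\mathbb P_{\mathcal B}\{S_\star(Y_i^n,Y_j^n)\le\lambda_n+\eta_n\}\ge E_\star(\lambda).$$

*Proof for $\star=\mathrm s$.* Take $g$ from Lemma 2. Let $g_n\in\mathcal G_n$ be its conditional expectation given $\mathcal A_n$ under $\bar f$, set to zero on null cells. By martingale convergence, $g_n\to g$ in $L^1(\bar f)$, and hence in $L^1(f_{\rm N})$ and $L^1(f_{\rm A})$.

The function $c$ is Lipschitz on $[-\sup g,\sup g]$. So for large $n$, the bound of Lemma 2 holds for $g_n$ with $2\varepsilon$ in place of $\varepsilon$, uniformly in the joint law.

Given $\mathcal F_{t-1}$, the pair $(Y_{i,t},Y_{j,t})$ has marginals $f_{\rm A}$ and $f_{\rm N}$. Markov's inequality and iterated conditioning give
$$\begin{aligned}\mathbb P_{\mathcal B}\{S_{\rm s}\le\lambda_n+\eta_n\}&\le e^{n\rho(\lambda_n+\eta_n)}\,\mathsf E\prod_{t=1}^nc\big(g_n(Y_{i,t})-g_n(Y_{j,t})\big)\\&\le e^{n\rho(\lambda_n+\eta_n)}\big(e^{-E_0(\rho)}+2\varepsilon\big)^n.\end{aligned}$$
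Let $n\to\infty$, then $\varepsilon\to0$, and optimize over $\rho$.

*Proof for $\star=\mathrm a$.* Let $e_n$ be the infimum (2) for the quantized pair $(f_{\rm N}^{(n)},f_{\rm A}^{(n)})$ at rate $\lambda_n+\eta_n$. If $S_{\rm a}\le\lambda_n+\eta_n$, then one of the two histograms has divergence at least $e_n$ from its true law. By (5), this has probability at most $2(n+1)^{k_n}e^{-ne_n}$. It remains to show that $\liminf e_n\ge E_{\rm a}(\lambda)$.

Suppose $e_n\to e_\infty<\infty$ along a subsequence, and take feasible pairs within $1/n$ of the infimum. Spread their mass within each cell in proportion to $f_{\rm N}$ and $f_{\rm A}$, respectively. This gives laws $R_{0,n},R_{1,n}$ on $\mathbb R$ with the same divergences from $f_{\rm N},f_{\rm A}$.

Bounded relative entropy makes the likelihood ratios uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges setwise to laws $R_0,R_1$. By lower semicontinuity, $D(R_0\|f_{\rm N})$ and $D(R_1\|f_{\rm A})$ are at most $e_\infty$.

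For fixed $w$ and $k\le n$, data processing gives $I_w(R_{0,n}^{(k)},R_{1,n}^{(k)})\le\lambda_n+\eta_n$. Let $n\to\infty$, using continuity of $I_w$ on a finite simplex. Then let $k\to\infty$, using that the partitions generate the Borel sets. We obtain $I_w(R_0,R_1)\le\lambda$ for all $w$. Hence $(R_0,R_1)$ is feasible in (2), and $e_\infty\ge E_{\rm a}(\lambda)$. ∎

We now prove parts 1 and 2 of Theorem 1. Suppose there is no false edge. Under $\mathrm H_{\rm r}$ the graph is then empty, and the decision is correct. Under $\mathrm H_{\mathcal B}$ every edge joins $\mathcal B$ to its complement, so any spanning tree has these two color classes. The decision is therefore $\mathrm H_{\mathcal B}$ or $\mathrm H_{\rm r}$. Thus Lemma 1 gives part 1.

A disconnected graph lacks some edge between $\mathcal B$ and its complement. Lemma 3 and a union bound give part 2.

### B. Proof of Theorem 1: Converse

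Fix $\mathcal B$. Call a pair $(x,y)$ *confusable*, with reference law $\mathbb Q$, if there is a pdf $V$ with the following property. For each $\varepsilon>0$ there are $\delta_n\to0$ such that, for all $n$ and all $\mathcal E\in\mathcal F_n$,
$$\sup\mathbb P_{\rm r}(\mathcal E)\ge e^{-n(x+\varepsilon)}\big(\mathbb Q(\mathcal E)-\delta_n\big),\tag{8}$$
$$\sup\mathbb P_{\mathcal B}(\mathcal E)\ge e^{-n(y+\varepsilon)}\big(\mathbb Q(\mathcal E)-\delta_n\big).\tag{9}$$
The nominal pdf in (8) is $V$, and the pdfs in (9) are $(f_{\rm N},f_{\rm A})$. A coupling of the first $n$ columns is always extended by independent samples.

**Lemma 4.** The following pairs are confusable whenever they are finite.

1. For $\star=\mathrm a$ and pdfs $R_0,R_1,V$:
$$x=\max_iD(R_i\|V),\qquad y=\max\{D(R_0\|f_{\rm N}),D(R_1\|f_{\rm A})\}.$$
2. For $\star=\mathrm s$ and laws $R,U$ on $[-1,1]$, with $U$ symmetric and $U\ll\nu$:
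$$x=D(R\|U),\qquad y=D(R\|W_+).$$

*Proof.* We use one consequence of the law of large numbers. If $D(R\|R')\le x<\infty$, there are *typical sets*, whose $R^n$-probability tends to one, on which $(R')^n\ge e^{-n(x+\varepsilon)}R^n$ as measures.

*Part 1.* Under $\mathbb Q$, let the sequences be independent, with pdf $R_1$ on $\mathcal B$ and $R_0$ elsewhere. Let $\mathcal T_n$ be the event that each sequence $j$ is typical with respect to both $V$ and $f_j$. Then $\mathbb Q(\mathcal T_n)\to1$.

Consider the measure $\sigma=e^{-n(y+\varepsilon)}\mathbb Q(\,\cdot\cap\mathcal T_n)$ on the first $n$ columns. Its total mass is some $p<1$, and its $j$-th sequence marginal satisfies $\sigma_j\le f_j^n$. Therefore
$$\sigma+(1-p)^{1-M}\bigotimes_{j=1}^M(f_j^n-\sigma_j)$$
is a coupling for $\mathrm H_{\mathcal B}$ that dominates $\sigma$. This proves (9). The same construction with $V$ and $x$ proves (8).

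*Part 2.* We first show that $Z$ dominates $L$ in convex order. Both have mean zero, and $\mathsf E(L-z)_+\le\mathsf E(Z-z)_+$ for $z\ge0$ by (3). For $z<0$,
$$\mathsf E(L-z)_+=-z+u_-(-z)\le-z+u(-z)=\mathsf E(Z-z)_+.$$

Strassen's theorem [22] states that two integrable laws in convex order admit a martingale coupling. We can therefore realize $X\sim\bar f$ and $Z\sim\nu$ on one space with $\mathsf E[Z\mid X]=\ell(X)$. Let $\mathsf K(\cdot|z)$ be the conditional law of $X$ given $Z=z$. For every Borel set $A$,
$$\int\mathsf K(A|z)W_\pm(dz)=\mathsf E[\mathbb 1_A(X)(1\pm Z)]=\int_A(1\pm\ell)\bar f.$$
Thus $\mathsf K$ maps $W_+$ to $f_{\rm A}$ and $W_-$ to $f_{\rm N}$.

Given $z$, draw the entries of a column independently, from $\mathsf K(\cdot|z)$ on $\mathcal B$ and from $\mathsf K(\cdot|-z)$ elsewhere. Let $\pi_R$ be the law of the column when $z\sim R$.

If $z\sim W_+$, then $-z\sim W_-$, so $\pi_{W_+}$ has the marginals required by $\mathrm H_{\mathcal B}$. Since $U$ is symmetric, all marginals of $\pi_U$ equal one law $V$. Since $U\ll\nu$, we have $V\ll\bar f$, so $V$ is a pdf. Hence i.i.d. columns from $\pi_{W_+}$ and from $\pi_U$ are synchronous couplings for $\mathrm H_{\mathcal B}$ and $\mathrm H_{\rm r}$, respectively.

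By data processing, $D(\pi_R\|\pi_U)\le x$ and $D(\pi_R\|\pi_{W_+})\le y$. The typical sets now give (8) and (9), where $\mathbb Q$ has i.i.d. columns with law $\pi_R$. ∎

**Lemma 5.** If $\lambda>0$ and $y_0>E_\star(\lambda)$, there is a confusable pair with $x<\lambda$ and $y<y_0$.

*Proof.* The function $E_{\rm a}$ is convex, because $D$ and $\mathrm{Cap}$ are jointly convex. It is finite, as seen by taking $R_0=R_1\propto\min\{f_{\rm N},f_{\rm A}\}$. It is therefore continuous at $\lambda$, so $E_{\rm a}(\lambda')<y_0$ for some $\lambda'<\lambda$. Take a nearly optimal pair in (2) at $\lambda'$, let $V$ be the optimal mixture in (1), and apply Lemma 4.

For $\star=\mathrm s$, define
$$F(\lambda)=\inf\{D(R\|W_+):D(R\|U)\le\lambda,\ U\text{ symmetric},\ U\ll\nu\}.$$
This function is convex and nonincreasing. The choice
$$R=U\propto\sqrt{1-z^2}\,\nu(dz)\tag{10}$$
has $D(R\|W_+)=E_{\rm s}(0)$, because $\log\frac{1-z}{1+z}$ is odd and $U$-integrable. So $F$ is finite, and it is continuous on $(0,\infty)$. By the preceding argument, it suffices to prove $F(\lambda)\le E_{\rm s}(\lambda)$.

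Let $-\rho\le0$ be the slope of a supporting line of $F$ at $\lambda$. Put
$$U(dz)=e^{E_0(\rho)}\mu_\rho(z)^{1+\rho}\nu(dz),\qquad R(dz)=e^{E_0(\rho)}(1+z)^\alpha\mu_\rho(z)^\rho\nu(dz).$$
Then $U$ is a symmetric probability law. It is the symmetrization of $R$, so $R$ is also a probability law and $R\le2U$. Since $\rho\alpha=1-\alpha$,
$$\log\frac{dR}{dW_+}+\rho\log\frac{dR}{dU}=E_0(\rho)\qquad R\text{-a.s.}$$
With $\lambda'=D(R\|U)$, the supporting line gives
$$F(\lambda)+\rho\lambda\le F(\lambda')+\rho\lambda'\le D(R\|W_+)+\rho D(R\|U)=E_0(\rho).$$
Hence $F(\lambda)\le E_{\rm s}(\lambda)$. ∎

Now consider a $\lambda$-reliable sequence of tests. Take $(x,y)$ from Lemma 5 and $0<\varepsilon<\lambda-x$. By (8),
$$\mathbb Q\{\phi\ne\mathrm H_{\rm r}\}\le\delta_n+e^{n(x+\varepsilon)}\mathrm P_{\rm FA}\to0.\tag{11}$$
By (9), $\zeta_{\mathcal B}\ge e^{-n(y+\varepsilon)}(1-o(1))$. Letting $\varepsilon\to0$ and $y_0\downarrow E_\star(\lambda)$ proves the converse.

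For $\star=\mathrm s$, this argument in fact bounds the exponent by $F(\lambda)$. Together with achievability, it shows that
$$F(\lambda)=E_{\rm s}(\lambda),\qquad\lambda>0.\tag{12}$$

*Dropping the false alarm constraint.* Fix a pdf $V$, a set $\mathcal D\in\mathcal C$ and $\delta\in(0,1)$. Take any null coupling $\mathbb P_{\rm r}$ with pdf $V$. Independently at each time, with probability $\delta$, replace the column by fresh independent entries drawn from $f_{\rm A}$ on $\mathcal D$ and from $f_{\rm N}$ elsewhere.

The result is a coupling of the same class for $\mathrm H_{\mathcal D}$, with the distinct pdfs $(1-\delta)V+\delta f_{\rm N}$ and $(1-\delta)V+\delta f_{\rm A}$. It dominates $(1-\delta)^n\mathbb P_{\rm r}$ on $\mathcal F_n$.

If $\mathcal D_1\ne\mathcal D_2$, any decision other than $\mathrm H_{\rm r}$ is a misclassification under $\mathrm H_{\mathcal D_1}$ or under $\mathrm H_{\mathcal D_2}$. Hence
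$$\mathrm P_{\rm FA}\le(1-\delta)^{-n}(\beta_{\mathcal D_1}+\beta_{\mathcal D_2}),$$
with the right side evaluated at the perturbed pdfs. As $\delta$ is arbitrary, the two misclassification constraints imply the false alarm constraint. That is the only constraint used in (11), so the proof of Theorem 1 is complete.

*Remark.* In part 1 of Lemma 4, fix a length $b$ with $\mathbb Q(\mathcal T_b)\ge e^{-b\varepsilon}$. The two couplings built at length $b$ dominate $\mathbb Q(\cdot|\mathcal T_b)$ up to the factors $e^{-b(x+2\varepsilon)}$ and $e^{-b(y+2\varepsilon)}$. Concatenating independent copies of all three laws gives (8) and (9) for large $n$, with $3\varepsilon$ in place of $\varepsilon$. So the converse for $\star=\mathrm a$ needs only couplings that are i.i.d. over blocks.

### C. Proof of Theorem 2

*Part 1.* The test for $\star=\mathrm a$ keeps its guarantees under synchronous couplings. Theorem 1 therefore gives $E_{\rm a}(\lambda)\le E_{\rm s}(\lambda)$.

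For $0<w<1$, put $v=2w-1$ and
$$j_w(z)=w(1+z)\log(1+z)+(1-w)(1-z)\log(1-z)-(1+vz)\log(1+vz).$$
Then $I_w(f_{\rm N},f_{\rm A})=\mathsf Ej_w(L)$ and $I_w(W_-,W_+)=\mathsf Ej_w(Z)$. By Cauchy–Schwarz, on $(-1,1)$,
$$j_w''(z)=\frac w{1+z}+\frac{1-w}{1-z}-\frac{v^2}{1+vz}\ge\frac{1-v^2}{1+vz}>0.$$

Since $f_{\rm N}\ne f_{\rm A}$, the capacity $C_{\rm a}$ is positive and is attained at some $w\in(0,1)$. Jensen's inequality for the martingale coupling in Lemma 4 gives
$$C_{\rm a}=\mathsf Ej_w(L)\le\mathsf Ej_w(Z)\le\mathsf Ej_{1/2}(Z)=C_{\rm s}.\tag{13}$$
The second inequality holds because $I_w(W_-,W_+)$ is concave in $w$ and symmetric about $1/2$. Convexity also gives $j_{1/2}(z)\le|z|\log2$, so $C_{\rm s}\le\Delta\log2$.

If $\lambda\ge C_{\rm a}$, then $(f_{\rm N},f_{\rm A})$ is feasible in (2) and $E_{\rm a}(\lambda)=0$. Conversely, if $E_{\rm a}(\lambda)=0$, then by Pinsker's inequality some feasible pairs converge to $(f_{\rm N},f_{\rm A})$ in total variation. Lower semicontinuity of $\mathrm{Cap}$ gives $C_{\rm a}\le\lambda$.

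If $\lambda\ge C_{\rm s}$, the choice $(R,U)=(W_+,\nu)$ and (12) give $E_{\rm s}(\lambda)=0$. The derivative $\partial_\rho\,\mu_\rho(z)^{1+\rho}$ is bounded for $\rho\in[0,1]$ and equals $-j_{1/2}(z)$ at $\rho=0$. Thus $E_0(0)=0$ and $E_0'(0)=C_{\rm s}$, so $E_{\rm s}(\lambda)>0$ for $\lambda<C_{\rm s}$.

Finally, the choices $(R_0,R_1)=(f_{\rm N},f_{\rm A})$ and $(R,U)=(W_+,\nu)$ in Lemma 4 show that $(C_\star,0)$ is confusable. Its reference law is itself a coupling for $\mathrm H_{\mathcal B}$. For $\lambda>C_\star$, (11) then gives $\zeta_{\mathcal B}\to1$.

*Part 2.* If $W$ is not symmetric, $L$ and $Z$ have different laws. Then $Z\ne L$ with positive probability in the martingale coupling, and the first inequality in (13) is strict.

If $W$ is symmetric, then $u_+=u_-$ and $L\sim\nu$. The image of $f_{\rm A}$ under $\ell$ and the image of $f_{\rm N}$ under $-\ell$ both equal $W_+$. Take a feasible pair in (2) with finite divergences, and let $V$ be its optimal mixture. Writing $\ell_\#$ for the image under $\ell$, put
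$$R=\tfrac12\big(\ell_\#R_1+(-\ell)_\#R_0\big),\qquad U=\tfrac12\big(\ell_\#V+(-\ell)_\#V\big).$$
Then $U$ is symmetric and $U\ll\nu$. Convexity and data processing give $D(R\|U)\le\lambda$ and
$$D(R\|W_+)\le\tfrac12\big(D(R_1\|f_{\rm A})+D(R_0\|f_{\rm N})\big).$$
By (12), $E_{\rm s}(\lambda)\le E_{\rm a}(\lambda)$.

*Part 3.* Take a feasible pair in (2) with objective value $y$, and let $V$ be its optimal mixture. Pinsker's inequality along the chain $f_{\rm N},R_0,V,R_1,f_{\rm A}$ gives $\Delta\le2\sqrt{y/2}+2\sqrt{\lambda/2}$. This proves the first inequality.

For the second, write $f_{\rm A}-f_{\rm N}=\Delta(p-q)$ with pdfs $p$ and $q$. Then
$$\mathrm{MMD}^2(f_{\rm N},f_{\rm A})=\Delta^2\,\mathrm{MMD}^2(p,q)\le2K_0\Delta^2.\qquad∎$$

### D. Proof of Theorem 3

*Part 1.* A misclassification or a false alarm requires a false edge in $\mathsf G_n(\lambda)$ or in $\mathsf G_{n^2}(\lambda/n)$. By Lemma 1, each of these has probability at most $e^{-n\lambda}$.

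A false reject requires $\mathsf G_n(n^{-1/2})$ or $\mathsf G_{n^2}(\lambda/n)$ to be disconnected. Both thresholds tend to zero. By Lemma 3, these events have probabilities at most $e^{-n(E_\star(0)-o(1))}$ and $e^{-n^2(E_\star(0)-o(1))}$. Since $E_\star(0)>0$ by Theorem 2, the claimed exponent follows.

Under $\mathrm H_{\rm r}$, the second phase requires a false edge in $\mathsf G_n(n^{-1/2})$. Hence $\mathsf E\tau\le n+n^2e^{-\sqrt n}$. Under $\mathrm H_{\mathcal B}$, the second phase requires $\mathsf G_n(\lambda)$ to be disconnected. For $\lambda<C_\star$ this has exponentially small probability, so again $\mathsf E\tau=n+o(1)$.

*Part 2.* Fix $\varepsilon>0$ and let $N=\lceil(1+\varepsilon)n\rceil$. If a coupling $\mathbb Q$ has $\mathsf E\tau\le n+o(n)$, Markov's inequality gives
$$\mathbb Q\{\tau\le N\}\ge\frac{\varepsilon}{1+\varepsilon}-o(1).\tag{14}$$

In Lemma 4, take $R_0=R_1=V$ nearly optimal for $E_{\rm a}(0)$ when $\star=\mathrm a$, and take (10) when $\star=\mathrm s$. This gives a confusable pair $(0,y)$ with $y\le E_\star(0)+\varepsilon$, whose reference law $\mathbb Q$ is a null coupling.

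Reliability gives $\mathbb Q\{\phi\ne\mathrm H_{\rm r}\}\to0$. By (14), the event $\{\tau\le N,\phi=\mathrm H_{\rm r}\}\in\mathcal F_N$ has $\mathbb Q$-probability bounded away from zero. Applying (9) at length $N$,
$$\limsup_{n\to\infty}-\frac1n\log\zeta_{\mathcal B}\le(1+\varepsilon)\big(E_\star(0)+2\varepsilon\big).$$

Next use the confusable pair $(C_\star,0)$ from Appendix C, whose reference law is a coupling for $\mathrm H_{\mathcal B}$. Under the additional assumptions of the theorem, (14) shows that $\{\tau\le N,\phi\ne\mathrm H_{\rm r}\}$ has reference probability bounded away from zero. Applying (8) at length $N$ and using reliability gives $\lambda\le(1+\varepsilon)(C_\star+\varepsilon)$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎
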